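# Semismooth Conjugate Gradients with Resets and Limited Backward Momentum — Lower Bounds

Claude

*Autonomous unpublished manuscript*

The semismooth conjugate gradient method of Bethke, Griewank and Walther minimizes exactly along a line, selects a generalized gradient orthogonal to that line and combines it with the old direction. We study how much other coefficients or resets can gain on convex functions with a sharp minimizer and condition number $\kappa$. Let $K$ bound the length of a negative momentum term relative to the gradient term. If the minimal value and the Lipschitz constant are known, $K=4\kappa$ suffices to halve the error once per $4\kappa^2$ iterations. If $K+1$ is below a small multiple of $\kappa$ and the orthogonal subgradients are selected unfavorably, no deterministic rule has any dimension-free bound. In the same setting, even randomized rules need order $\kappa^4/(K+1)^2$ iterations on one explicit function of high dimension. Deterministic rules with $K=0$ include the original method with arbitrary resets. For each of them we construct a piecewise linear objective, with $\kappa$ bounded by an absolute constant, on which the run is unique and makes arbitrarily little progress for a number of iterations exponential in the dimension.

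**Keywords:** Conjugate gradient method, Reset, Sharp minimizer, Lower complexity bound

## 1 Introduction and motivation

Building on the conjugate subgradient method of Wolfe [14], Bethke, Griewank and Walther [3] minimize a semismooth function $f\colon\mathbb R^n\to\mathbb R$ by the iteration

$$x_k=x_{k-1}+\eta_kd_{k-1},\qquad g_k\in\partial f(x_k)\cap\{d_{k-1}\}^\perp,\qquad d_k=-\alpha_kg_k+\beta_kd_{k-1}.\tag{1}$$

The step size $\eta_k$ comes from an exact line search. The positive coefficients $\alpha_k,\beta_k$ make $d_k$ the shortest convex combination of $-g_k$ and $d_{k-1}$. They prove that, within a bounded level set, a convergent run has a Clarke stationary limit. They also expect errors of order $1/\sqrt k$ to be typical near sharp minimizers, and they name the resetting of the direction as a remaining challenge.

We ask what any choice of coefficients and resets in (1) can guarantee. We use a benign class of objectives, namely convex Lipschitz functions that grow linearly away from their minimizer. The ratio of the Lipschitz constant to the growth constant is the condition number $\kappa$. The answer depends on the number $K$ in the restriction

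$$\alpha_k>0,\qquad \beta_k\|d_{k-1}\|\ge-K\alpha_k\|g_k\|.\tag{2}$$

For deterministic rules and worst-case orthogonal subgradients, the threshold for a dimension-free bound lies at $K$ of order $\kappa$ (Proposition 1 and Theorem 1). Below this threshold, and again for worst-case subgradients, randomized rules obey a polynomial lower bound (Theorem 2). For deterministic rules with $K=0$ we obtain an exponential lower bound for every selection of subgradients, in particular for the one in [3] (Theorem 3). All lower bounds persist if the rule is told the minimizer.

Counterexamples for individual line search methods have a long history, see Wolfe [14] and Bolte and Pauwels [4] for steepest descent, and Asl and Overton [1] and Xie [15] for BFGS variants. On smooth convex or strongly convex functions, lower bounds are known for particular conjugate gradient formulas [5], for subspace methods with certain short memories [9] and for predetermined momentum schedules [10]. The stagnation found here cannot occur when both the level set and the Lipschitz constant of the gradient are bounded, since steepest descent then has a dimension-free rate. We know of no earlier bound that excludes a dimension-free rate for all adaptive coefficients and resets on sharp functions of fixed condition number.

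Related methods with guarantees for nonsmooth convex functions leave the framework (1). Wolfe [14] uses an inexact search with null-steps, Konnov [8] gives up monotonicity, and Drori and Taylor [6] start each exact search from an average of the current and the initial point. Our constructions follow the resisting oracle principle of Nemirovski and Yudin [11]. Their main difficulty is to keep an arbitrarily long run inside a fixed ball without violating convexity.

Section 2 collects two tools. Section 3 fixes the class of methods and proves the upper bound. Section 4 treats general $K$, Section 5 contains the exponential bound, and Section 6 lists what remains open.

Norms are Euclidean, $\partial f$ is the convex subdifferential, and $t^+:=\max(t,0)$. All constants hidden in $O(\cdot)$ are absolute.

## 2 Required constructs of convex analysis

**Sharp functions** Let $\mathcal F_n(\kappa)$ consist of the convex functions on $\mathbb R^n$ that have a Lipschitz constant $L>0$ and a minimizer $x_*$, with value $f_*$, such that

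$$f(x)-f_*\ge (L/\kappa)\|x-x_*\|\qquad\text{for all }x.$$

These functions are semismooth and have bounded level sets, so they satisfy the assumptions of [3]. The next lemma adapts the standard convex interpolation conditions, see [6, Theorem 2].

**Lemma 1** (Interpolation)**.** *Let $0<\varrho\le1$. For $k=0,\dots,N$ let points $x_k$, values $f_k$ and unit vectors $g_k$ satisfy*

$$\|x_k\|\le 3/2,\qquad\langle g_k,x_k\rangle\ge\varrho,\qquad-\varrho/10\le f_k\le0,$$

*and for $k\ge1$ let $v_{k-1}\perp g_k$ be a unit vector. Suppose that for all $j,k$ either $(x_j,f_j)=(x_k,f_k)$ or*

$$f_j>f_k+\langle g_k,x_j-x_k\rangle.\tag{3}$$

*Then there is a piecewise linear $f\in\mathcal F_n(16/\varrho)$ with $L=2$, $x_*=0$ and $f_*=-\varrho/2$ such that $f(x_k)=f_k$ and $g_k\in\partial f(x_k)$. For $k\ge1$, the point $x_k$ is the only minimizer of $f$ on $x_k+\mathbb Rv_{k-1}$. If the $x_k$ are distinct, then $\partial f(x_0)=\{g_0\}$ and $\partial f(x_k)\cap\{v_{k-1}\}^\perp=\{g_k\}$.*

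*Proof.* Choose a polyhedral norm $q$ with $\|x\|/2\le q(x)\le\|x\|$ and put $v_{-1}:=0$. Let $f$ be the maximum of $-\varrho/2+\varrho\,q(x)/4$ and the functions

$$\ell_k(x):=f_k+\langle g_k,x-x_k\rangle+\xi\,|\langle v_{k-1},x-x_k\rangle|.$$

At $x_k$ the first function is at most $-\varrho/8<f_k$. For small $\xi\in(0,1]$, (3) gives $\ell_j(x_k)<f_k$ whenever $x_j\ne x_k$, and all $\ell_k(0)$ are below $-\varrho/2$. Hence $f(0)=-\varrho/2$ and $f(x)-f(0)\ge\varrho\|x\|/8$. The claims at $x_k$ follow from $f\ge\ell_k$ with equality at $x_k$. For distinct points, $f=\ell_k$ near $x_k$. □

**Almost orthogonal vectors** On the unit sphere of $\mathbb R^m$, a cap $\{e:\langle e,x\rangle\ge\tau\}$ with $\|x\|\le1$ and $0<\tau<1$ has normalized measure at most $\exp(-m\tau^2/2)$ [2, Lemma 2.2]. A union bound in a subspace of dimension $n-4$ gives the following.

**Lemma 2.** *Let $2M\exp(-(n-4)\tau^2/2)<1$. Given four vectors and $M$ unit vectors in $\mathbb R^n$, some unit vector is orthogonal to the former and has inner products of modulus at most $\tau$ with the latter.*

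## 3 The methods in a nutshell

**Runs and rules** A *run* starts with $g_0\in\partial f(x_0)$ and $d_0=-\alpha_0g_0$, where $\alpha_0>0$, and continues by (1). The point $x_k$ minimizes $f$ on $x_{k-1}+\mathbb Rd_{k-1}$. As in [3, Algorithm 2], a null-step $\eta_k=0$ is taken if $x_{k-1}$ is already such a minimizer.

A *deterministic rule* is an arbitrary map from the history $(x_j,f(x_j),g_j)_{j\le k}$ to $(\alpha_k,\beta_k)$. It may also use $n$, $\kappa$, $L$, $x_*$, $f_*$ and the planned number $N$ of iterations. Coefficients and rules satisfying (2) are called *$K$-limited*. A *reset* is the choice $\beta_k=0$. The update of [3], the Fletcher–Reeves formula and the nonnegative Polak–Ribière formula of [7] are $0$-limited, whatever resets are added.

**The turning angle** Put $v_k:=d_k/\|d_k\|$. Since $g_k\perp d_{k-1}$, we have

$$v_k=\cos t_k\;v_{k-1}-\sin t_k\;\frac{g_k}{\|g_k\|},\qquad \cot t_k=\frac{\beta_k\|d_{k-1}\|}{\alpha_k\|g_k\|}.\tag{4}$$

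For $K$-limited coefficients this gives $0<t_k\le\pi-\gamma$, where $\gamma:=1/(K+1)$. For $K=0$ it gives $0<t_k\le\pi/2$.

In Theorems 1 and 3 we generate $x_k,f_k,g_k$ before the rule returns $t_k$. Lemma 1 then supplies an objective for which these data form a run.

**An upper bound** The following rule keeps an iterate of a subgradient method with Polyak-type steps [13] on the search line. Coupling an auxiliary sequence through a line search is a known device, see [6, 12]. What we need from it is the size of $K$.

**Proposition 1.** *There is a $4\kappa$-limited deterministic rule, using $L$ and $f_*$, such that every run on every $f\in\mathcal F_n(\kappa)$ satisfies*

$$f(x_k)-f_*\le2^{-\lfloor k/(4\kappa^2)\rfloor}\,(f(x_0)-f_*)$$

*until it reaches $x_*$.*

*Proof.* An epoch starts at an index $j$ with a reset. Put $h:=(f(x_j)-f_*)/(2L)$ and $\alpha_k:=h/\|g_k\|$. For $k>j$ take $\beta_k:=1-\eta_k$ as long as $f(x_k)-f_*>Lh$, and start a new epoch otherwise.

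Within the epoch, the points $z_{j-1}:=x_j$ and $z_k:=x_k+d_k$ satisfy $z_k=z_{k-1}-hg_k/\|g_k\|$ and $z_{k-1}-x_k\perp g_k$. Thus $\langle g_k,z_{k-1}-x_*\rangle\ge f(x_k)-f_*\ge h\|g_k\|$, so that

$$\|z_k-x_*\|^2\le\|z_{k-1}-x_*\|^2-h^2.$$

All $x_k$ of the epoch, and hence all $z_k$, lie within $2\kappa h$ of $x_*$. Therefore the epoch has at most $4\kappa^2$ iterations, and $|\beta_k|\,\|d_{k-1}\|=\|z_{k-1}-x_k\|\le4\kappa h$. □

## 4 Lower bounds for limited backward momentum

In this section $0<\delta\le c_0\gamma$, where $c_0>0$ is a sufficiently small absolute constant. The run will visit nonnegative vectors $p_0,p_1,\dots$, called *vertices*. At each vertex it performs a *phase* of null-steps. A coordinate vector is *fresh* if it has not been used so far.

**A phase of null-steps** Let the current vertex $p$ and its predecessor $p_-$ have disjoint supports, and let $P,Q$ be their normalizations. The *atoms* are $Q$ and the coordinate vectors that are fresh when the phase begins. They are orthonormal and orthogonal to $P$. We write the current unit direction as

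$$v=-bP+y,\qquad a:=\|y\|=\sqrt{1-b^2},$$

with $y$ in the span of the atoms. Initially $v=(p-p_-)/\|p-p_-\|$, so that $y=-aQ$ and $b=-b_0$ for some $b_0>0$.

In atom coordinates, let $y_-\ge0$ be the negative part of $y$. Let $y_+$ be the positive part with the $Q$-coordinate deleted. Put

$$A:=\|y_-\|,\qquad Z:=\|y_+\|,\qquad r:=\sqrt{A^2+Z^2}.$$

In each step take a fresh $e$ and define

$$w:=e\quad\text{if }b<0\text{ or }A=0,\qquad w:=\frac1{\sqrt2}\Big(\frac Zr\,\frac{y_-}{A}+\frac Ar\,\frac{y_+}{Z}+e\Big)\quad\text{otherwise}.$$

If $Z=0$, then $y_+/Z$ stands for a second fresh vector. In all cases $w$ is a nonnegative unit vector orthogonal to $P$ and $y$. The gradient of the step is the unit vector

$$g:=\tau\Big(aP+\frac ba\,y\Big)-\sqrt{1-\tau^2}\,w,\qquad\tau:=\begin{cases}\delta&\text{if }b\ge0,\\40\delta&\text{if }b<0.\end{cases}\tag{5}$$

It is orthogonal to $v$. By (4), a turn by $t$ leads to

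$$b'=b\cos t+\tau a\sin t,\qquad y'=\lambda y+\mu w,$$

where $\lambda=\cos t-\tau(b/a)\sin t$ and $\mu=\sqrt{1-\tau^2}\sin t$. The phase ends as soon as $b$ exceeds a threshold $b_*$. With the final values of $v,b,y$, the next vertex is

$$p_+:=p+(\|p\|/b)\,v=(\|p\|/b)\,y.$$

**Lemma 3.** *Let $b_0$ and $b_*$ be within $2\delta^2$ of $1/\sqrt2$. Put $a_*:=\sqrt{1-b_*^2}$ and $\rho:=\sqrt{1-\gamma^2/16}$. For arbitrary angles in $(0,\pi-\gamma]$ the following hold.*

*(a) Before the end, $|b|\le\max(b_0,b_*)$. If $|b|>b_*$, then $b<0$ and $y+aQ$ is a nonnegative vector.*

*(b) At the end, $y$ is a nonnegative combination of atoms, $\langle y,Q\rangle\le\rho a$, and $(1-3\delta^2)\,a_*/b_*\le a/b<a_*/b_*$.*

*(c) A completed phase has at least $\gamma^2/(30\delta^2)$ steps.*

*Proof.* The function $X(y):=\max(A,2A-Z)$ is $3$-Lipschitz and vanishes exactly when $y_-=0$. Put

$$\Psi:=b+4\delta X(y)\quad\text{if }b\ge0,\qquad\Psi:=-b+4\delta X(-y)\quad\text{if }b<0.$$

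We show inductively that $\langle y,Q\rangle\le\rho a$ throughout, and that $\Psi\le\max(b_0,b_*)$ before the end. Both hold initially. The second inequality implies $|b|\le0.71$ and $a\ge0.7$.

For the first inequality, note that $\langle w,Q\rangle\le1/\sqrt2<\rho$, and that $\langle w,Q\rangle=0$ unless $\langle y,Q\rangle<0$. As $\|y'\|^2=\lambda^2a^2+\mu^2$, the inequality is preserved if $\lambda\ge0$. If $\lambda<0$, then $1\le t\le\pi-\gamma$. The $e$-coordinate of $y'/\|y'\|$ is then at least $\mu/\sqrt2\ge\gamma/4$, which again gives the claim. In particular, $r\ge a\gamma/4\ge\gamma/6$ before the end.

For $\Psi$ we distinguish four types of steps, using $1-\cos t\ge2t^2/5$ on $[0,\pi/2]$.

*Type 0: $|b'|\le0.6$.* Here $\Psi'\le0.6+8\delta\le b_*-\gamma^2/20$. In all remaining cases $|b\cos t|\ge1/2$, and $b'$ has the sign of $b\cos t$.

*Type 1: $\cos t<0$.* Put $\bar t:=\pi-t\ge\gamma$. Then $|b'|\le|b|-\bar t^2/5+40\delta\bar t$ and $\|y'+y\|\le\bar t$. Since $b$ changes sign,

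$$\Psi'\le\Psi-\bar t^2/5+52\delta\bar t\le\Psi-\gamma^2/10\le b_*-\gamma^2/20.$$

*Type 2: $\cos t>0$ and $b<0$.* Here $|b'|\le|b|-12\delta t$ and $\|y'-y\|\le t$, so $\Psi'\le\Psi$. Moreover, $\lambda>0$ and $w=e$.

*Type 3: $\cos t>0$ and $b>0$.* Here $0<\lambda\le1$, $b'^2\le b^2+\delta^2$ and $b'-b\le\delta t-t^2/5$. We claim that $y'_-=0$ or $\Psi'\le\Psi$. If $y'_-\ne0$, then $A>0$ and

$$A'=\lambda A-\frac{\mu Z}{\sqrt2\,r},\qquad Z'\ge\lambda Z+\frac{\mu A}{\sqrt2\,r}.$$

Hence $A'\le A$ and $2A'-Z'\le X(y)-\mu/\sqrt2$. For $t\ge5\delta$ we have $b'\le b$, and the claim follows. For $t<5\delta$ we have $3t/4\le\mu\le r$. If $Z\ge r/2$, then $A'\le A-\mu/3$. If $Z<r/2$, then $X(y)-A\ge A-Z\ge r/3\ge\mu/3$. Either way $X(y')\le X(y)-t/4$, which compensates the increase of $b$.

As long as only steps of type 2 occur, $\Psi\le b_0$, $b<0$ and $y+aQ\ge0$. The first other step has type 0 or 1. From then on $\Psi\le b_*$ until the phase ends, and it can end only by a step of type 3 with $y'_-=0$. This proves (a). It also proves (b), because $b_*^2<b^2\le b_*^2+\delta^2$ at the end.

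After the last step of type 0 or 1 we have $|b|\le b_*-\gamma^2/20$. All later steps of a completed phase have type 3 and increase $b^2$ by at most $\delta^2$. This gives (c). □

**Deterministic rules** We now adapt the thresholds so that all vertices stay close to the unit sphere. Put $C:=32/c_0$.

**Theorem 1** (No dimension-free bound)**.** *Let $K\ge0$, $\kappa\ge C(K+1)$, $N\ge1$, $n\ge2N+2$ and $0<\varepsilon\le1/5$. For every $K$-limited deterministic rule there are a piecewise linear $f\in\mathcal F_n(\kappa)$, a point $x_0\ne x_*$ and a selection of the subgradients in (1) such that the first $N$ line minimizers are unique and*

$$f(x_N)-f_*\ge(1-\varepsilon)\,(f(x_0)-f_*).\tag{6}$$

*Proof.* Put $\delta:=32/\kappa$. Let $x_0=p_0$ and $x_1=p_1$ be two coordinate vectors, and let phase $0$ consist of $g_0:=(p_0-p_1)/\sqrt2$. In phase $m\ge1$ the iterates equal $p_m$, the gradients are given by (5), and $b_*$ is defined by $b_*/a_*=\|p_m\|$. Each step uses at most two fresh coordinates.

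By Lemma 3(b) and induction, $1-3\delta^2\le\|p_{m+1}\|<1$ for $m\ge1$, so the assumptions of that lemma persist. All vertices are nonnegative, and vertices of different parity have disjoint supports. For $j\ge2$, the restriction of $p_j/\|p_j\|$ to the coordinates used before phase $j-1$ has norm at most $\rho$. In particular, $\langle p_i/\|p_i\|,p_j\rangle\le\rho$ for all $i\ne j$.

Let $g$ belong to phase $m\ge1$. Then $\langle g,p_m\rangle=\tau a\|p_m\|\ge\delta/2$. Since $b_*\le b_0$, Lemma 3(a) gives $|b|/a\le\|p_m\|/\|p_{m-1}\|$. From $\langle w,p_j\rangle\ge0$ we obtain

$$\langle g,p_j-p_m\rangle\le\tau a\,(R_j-\|p_m\|),\qquad R_j:=\begin{cases}\langle P,p_j\rangle&\text{if }j-m\text{ is even},\\ (b/a)\langle y/a,p_j\rangle&\text{if }j-m\text{ is odd}.\end{cases}$$

If $j-m\ne0$ is even, or if $j\ge m+3$, then $R_j\le\rho/(1-3\delta^2)$. Now let $j-m$ be odd and $j\le m+1$. For $|b|\le b_*$ we have $R_j\le\|p_m\|\|p_j\|$. For $|b|>b_*$, Lemma 3(a) gives $R_j\le\|p_m\|\langle Q,p_j\rangle/\|p_{m-1}\|$. In both cases $R_j\le\|p_m\|$, strictly so for $j=m+1$. As $\rho\le1-\gamma^2/32$, we conclude that

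$$\langle g,p_j-p_m\rangle\ \begin{cases}\le0&\text{if }j<m,\\<0&\text{if }j=m+1,\\\le-\delta\gamma^2/100&\text{if }j\ge m+2.\end{cases}\tag{7}$$

This also holds for $m=0$, because $\langle g_0,p_j-p_0\rangle\le(\rho-1)/\sqrt2$ for $j\ge1$.

Assign the value $0$ to $p_0$. When phase $m$ ends, assign to $p_{m+1}$ the value of $p_m$ minus some $\Delta_m>0$. Choose $\Delta_m$ smaller than $\varepsilon\delta\gamma^2/(200N)$ and smaller than $\langle g,p_m-p_{m+1}\rangle$ for all $g$ of that phase. These numbers are known at that time. Then (7) implies (3) for iterates at different vertices. Lemma 1 with $\varrho=\delta/2$ yields $f$, and $f_N\ge-\varepsilon\varrho/2$ gives (6). □

**Arbitrary coefficients** With the constant threshold $b_*=1/\sqrt2$, the same phases take place on the fixed function

$$f(x):=\delta\big(\|x^{(1)}\|+\|x^{(2)}\|\big)+2\|x_-\|,\qquad x=(x^{(1)},x^{(2)})\in\mathbb R^{M}\times\mathbb R^{M},\tag{8}$$

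where $x_-$ is the coordinatewise negative part. It belongs to $\mathcal F_{2M}(3/\delta)$ and has $f_*=0$.

**Theorem 2** (One function for all rules)**.** *Let $\kappa\ge C(K+1)$, $\delta=3/\kappa$ and $M\ge2N+1$, and let $x_0$ be a coordinate vector. There is a selection of subgradients of (8), depending only on the past of the run, such that every sequence of $K$-limited coefficients gives*

$$f(x_N)\ge\Big(1-\frac9{\kappa^2}-\frac{7290\,(K+1)^2N}{\kappa^4}\Big)f(x_0).$$

*Proof.* Let $e$ be a coordinate vector of the block not containing $x_0$. Select $g_0:=\delta(x_0-(1-\delta^2)e)\in\partial f(x_0)$. The line search gives $x_1=p_1=(1-\delta^2)e$. In each phase use $b_*=1/\sqrt2$ and take fresh vectors from the block not containing $p$.

Inductively $1-3\delta^2\le\|p\|/\|p_-\|<1$. So Lemma 3 applies with $b_0<b_*$, and $|b|\le a$ before the end. The vector (5), multiplied by $\delta/(\tau a)$, equals

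$$\delta P+\delta\,\frac ba\,\frac ya-\xi w\qquad\text{with }0\le\xi\le2.$$

Its three terms are subgradients at $p$ of the three terms of (8). We select this vector. It is orthogonal to the current direction, so the run stays at $p$.

At the end of the phase $y\ge0$ and $b>a$. For $\eta\ge0$ we then have

$$f(p+\eta v)=\delta\big(\,\big|\|p\|-\eta b\big|+\eta a\big)+2(\eta b-\|p\|)^+.$$

Thus $p_+$ is the unique line minimizer, and $f(p_+)=(a/b)f(p)\ge(1-3\delta^2)f(p)$. By Lemma 3(c), at most $30N\delta^2/\gamma^2$ phases are completed. Hence $f(x_N)/f(x_0)\ge1-\delta^2-90N\delta^4/\gamma^2$. □

The coefficients in Theorem 2 may be random or chosen with full knowledge of $f$. For $K$ of order $\kappa$, the resulting bound $\kappa^4/(K+1)^2$ on the time to halve the error has the same order as the upper bound of Proposition 1.

## 5 An exponential lower bound for nonnegative momentum

The subgradients of Section 4 need not be those that [3] forms from a pair of directionally active gradients. For $K=0$ we now remove this freedom, using very short steps instead of null-steps. We also replace fresh coordinates by almost orthogonal vectors, of which there are exponentially many.

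The notation is local to this section, and $s>0$ is a sufficiently small absolute constant. A unit vector is *new* if its inner products with all vertices and gradients defined so far have modulus at most $s^{17}$. Put $c:=s^{34}/4$. By Lemma 2, new vectors orthogonal to four given ones exist throughout the first $N\le e^{cn}$ iterations if $n$ is large.

**Chords of the unit sphere** The vertices will be unit vectors with

$$p_m=p_{m-1}+2b_mu_m,\qquad\|u_m\|=1,\qquad b_m=\langle p_m,u_m\rangle=-\langle p_{m-1},u_m\rangle>0.$$

Choose $p_0,u_1$ with $b_1=s^2$. Phase $0$ consists of the index $0$, with $g_0:=-u_1$. Phase $m\ge1$ starts with the direction $u_m$ and uses the parameters

$$(a,\lambda,\theta):=\begin{cases}(s,\ 20s^3,\ \pi/2-2s)&\text{for odd }m,\\(s^2,\ 1,\ s^2)&\text{for even }m,\end{cases}\qquad\theta':=\theta+s^2.$$

Odd phases make the run forget its direction, and even phases turn it inward.

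Let $\nu_m:=p_m-b_mu_m$ be the midpoint of the last chord. With a new $\bar e\perp p_m,u_m$, define the unit vector

$$w_m:=-\lambda\nu_m+\sqrt{1-\lambda^2\|\nu_m\|^2}\;\bar e,$$

which is orthogonal to $u_m$. For an index $k$ of the phase, write the projection of $v_{k-1}$ onto the span of $u_m,w_m$ as $r(\cos\psi\,u_m+\sin\psi\,w_m)$. Initially $r=1$ and $\psi=0$. With a new $e_k\perp p_m,u_m,w_m,v_{k-1}$, put

$$g_k:=a(\sin\psi\,u_m-\cos\psi\,w_m)-\sqrt{1-a^2}\,e_k.\tag{9}$$

This is a unit vector orthogonal to $v_{k-1}$. The polar coordinates $r',\psi'$ of the projection of $v_k$ satisfy

$$r'\cos(\psi'-\psi)=r\cos t_k,\qquad r'\sin(\psi'-\psi)=a\sin t_k.\tag{10}$$

Hence $a\le r'\le1$ and $0<\psi'-\psi\le\pi/2$.

The phase ends at the first $k$ with $\psi'\ge\theta$ and $\psi'-\psi\ge s^2/N$. Consequently every angle used in (9) lies in $[0,\theta']$. At the end we set $u_{m+1}:=v_k$, which determines $b_{m+1}$ and $p_{m+1}$. We write

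$$u_{m+1}=\omega_mu_m+\sigma_mw_m+z_m.\tag{11}$$

Here $z_m$ is a nonnegative combination of the $e_k$. By (10), its coefficients sum to at most $\sum\sin t_k\le\pi/a$.

**Lemma 4.** *A completed phase $m\ge1$ has $\sigma_m\ge s^2/3$, and*

$$\begin{aligned}&|\omega_m|\le2s,&&3s^5\le b_{m+1}\le24s^3&&\text{for odd }m,\\&\omega_m\ge-2s^4,\quad\sigma_m\le3s^2,&&b_{m+1}=\sigma_m+O(s^3)\in[s^2/4,\,4s^2]&&\text{for even }m.\end{aligned}$$

*For indices $j,k$ of the same phase,*

$$\langle g_j,v_k\rangle\le-\tfrac12s^4\sin t_k\quad(j\le k),\qquad\langle g_k,v_j\rangle\ge0\quad(j<k).\tag{12}$$

*Every gradient $g$ of phase $m$ satisfies, whenever the vertices are defined,*

$$\langle g,p_m\rangle\ge s^4,\qquad\langle g,p_{m-1}-p_m\rangle\le0,\qquad\langle g,p_{m+1}-p_m\rangle\le-s^{11}/N.\tag{13}$$

*Proof.* Phase $0$ is immediate. For $m\ge1$, let $\omega,\sigma,z$ be the components of the current direction as in (11). One step gives

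$$\omega'=\omega\cos t-a\sin t\sin\psi,\qquad\sigma'=\sigma\cos t+a\sin t\cos\psi,\qquad\|z'\|\le\|z\|\cos t+\sin t.$$

Thus $\sigma\ge a\cos\theta'\,\|z\|$ throughout, $\omega_m\ge-a\sin\theta'$ and $\sigma_m\le\sin\theta'+a$. The final angle lies in $[\theta,\theta'+\pi/2]$, so $\omega_m\le\cos\theta$ and $\omega_m\le\sigma_m\cot\theta$. Distinguishing $\|z_m\|\ge1/2$ from $\|z_m\|<1/2$, we find

$$\sigma_m\ge\tfrac12\min(a\cos\theta',\sin\theta)\ge s^2/3.$$

The bounds on the chords follow inductively from

$$b_{m+1}=\lambda\sigma_m(1-b_m^2)-\omega_mb_m.$$

For the lower bound with odd $m$, use $\omega_mb_m\le9s^3\sigma_m$.

Any two gradients of the phase satisfy $\langle g_j,g_k\rangle\ge a^2\cos\theta'-s^{17}\ge s^4/2$. Forward induction in (4), starting from $\langle g_j,v_{j-1}\rangle=0$, gives the first part of (12). Backward induction from $\langle g_k,v_{k-1}\rangle=0$ gives the second, by

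$$\cos t_j\,\langle g_k,v_{j-1}\rangle=\langle g_k,v_j\rangle+\sin t_j\,\langle g_k,g_j\rangle.$$

Finally, $\langle g,p_m\rangle=a(b_m\sin\psi+\lambda(1-b_m^2)\cos\psi)\ge s^4$ and $\langle g,u_m\rangle=a\sin\psi\ge0$. In the last step of the phase, (10) gives $\sin t_k\ge s^2/(2N)$. With (12) and $b_{m+1}\ge3s^5$ this proves (13). □

**Distant vertices** The next estimate does not deteriorate with the length of the run.

**Lemma 5.** *If $g$ belongs to phase $m$ and $|i-m|\ge2$, then $\langle g,p_i-p_m\rangle\le-s^{14}/2$.*

*Proof.* Let $x$ be a multiple of a vertex or a gradient with $\|x\|\le s^{-4}$. Put $P_j:=\langle x,p_j\rangle$ and $U_j:=\langle x,u_j\rangle$. For every phase $j$ that begins after $x$ is defined, (11) gives

$$U_{j+1}=(\omega_j+\zeta_jb_j)U_j-\zeta_jP_j+O(s^{11}),\qquad P_{j+1}=P_j+2b_{j+1}U_{j+1},\tag{14}$$

where $\zeta_j$ is the value of $\lambda\sigma_j$ in that phase. For odd $j$, write $P:=P_j$, $U:=U_j$ and $b:=b_{j+2}$. Lemma 4 yields

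$$\begin{aligned}U_{j+1}&=O(s|U|+s^3|P|+s^{11}),\\P_{j+1}&=(1-2b_{j+1}\zeta_j)P+O(s^4|U|+s^{14}),\\U_{j+2}&=-bP+O(s|U|+s^3|P|+s^{11}),\\P_{j+2}&=(1-2b^2)P+O(s^3|U|+s^5|P|+s^{13}),\end{aligned}\tag{15}$$

with $s^{10}\le2b_{j+1}\zeta_j=O(s^6)$. Define $\Phi_j:=P_j+s^2|U_j|/4$. Since $s^2/4\le b$,

$$\Phi_{j+2}\le(1-2b^2)P+(b^2+O(s^5))|P|+s^2|U|/8+O(s^{13}).$$

For $P\ge0$ we use $b^2\ge s^4/16$. For $P<0$ the right-hand side is at most $\Phi_j/2+O(s^{13})$. Together with the second line of (15), this shows

$$\Phi_{j+2}\le(1-s^4/20)\,\Phi_j^++O(s^{13}),\qquad P_{j+1}\le(1-s^{10})\,\Phi_j^++O(s^{14}).\tag{16}$$

In particular, $\Phi_j\le1$ implies $P_i\le1-s^{10}/2$ for all $i>j$.

*Later vertices.* Take $x:=g/\langle g,p_m\rangle$. Then $P_m=1$ and $T:=-U_{m+1}>0$. For even $m$,

$$\Phi_{m+1}=1-(2b_{m+1}-s^2/4)T\le1.$$

For odd $m$, (14) and Lemma 4 give $P_{m+1}\le1-6s^5T$ and $U_{m+2}\le-s^2/4+3s^4T$. The map $U\mapsto2b_{m+2}U+s^2|U|/4$ is subadditive, with slopes between $s^2/4$ and $9s^2$. Therefore

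$$P_{m+2}\le\Phi_{m+2}\le1-6s^5T-s^4/16+27s^6T\le1-s^4/16.$$

In both cases $P_i\le1-s^{10}/2$ for $i\ge m+2$. The claim follows from $\langle g,p_m\rangle\ge s^4$.

*Earlier vertices.* Take $x:=p_i$ with $i\le m-2$, so that $|P_j|\le1$. At the first odd index $j\ge i$ we have $|U_j|=b_j$ and $P_j\ge1-2b_j^2$. By (15), $|U_j|\le5s^2$ for all odd $j\ge i$, and $P_j\le1-s^4/10$ for all odd $j>i$. Applying (16) to $-x$ shows that $P_j\ge-1/2$ for all odd $j\ge i$. By (9),

$$\langle g,p_i-p_m\rangle=a\sin\psi\,(U_m-b_m)+a\lambda\cos\psi\,V+O(s^{17}),\qquad V:=\langle\nu_m,p_i-p_m\rangle.\tag{17}$$

Let $m$ be even. Then (15) with $j=m-1$ gives $U_m-b_m=O(s^3)$ and

$$V=P_m-1-b_m(U_m-b_m)\le-s^4/12.$$

Since $\psi\le2s^2$, the expression (17) is at most $-s^6/20$.

Let $m$ be odd. Then (15) with $j=m-2$ gives

$$U_m-b_m=-b_m(1+P_{m-2})+O(s^3)\le-s^2/10.$$

For $i<m-2$ it also gives $V=(1-b_m^2)(P_{m-2}-1)+O(s^5)\le-s^4/20$. For $i=m-2$ we compute directly

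$$V=-2b_{m-1}\langle\nu_m,u_{m-1}\rangle=-2b_{m-1}(b_{m-1}+b_m\omega_{m-1})\le-s^{10}.$$

As $\sin\psi+\cos\psi\ge1$, the expression (17) is at most $-s^{14}$. □

**Theorem 3** (Exponential stagnation)**.** *There are absolute constants $\kappa_0,n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $1\le N\le e^{cn}$ and $0<\varepsilon\le1/5$. For every deterministic rule with $\alpha_k>0$ and $\beta_k\ge0$ there are a piecewise linear $f\in\mathcal F_n(\kappa_0)$ and a point $x_0\ne x_*$ such that the first $N$ iterations, including their subgradients, are uniquely determined and (6) holds.*

*Proof.* Put $D:=\varepsilon s^{15}/N$ and $h:=D/(10N)$. Start with $x_0:=p_0$ and $f_0:=0$, and define

$$(x_{k+1},f_{k+1}):=\begin{cases}(x_k+2b_{m+1}v_k,\ f_k-D)&\text{if }k\text{ ends phase }m,\\(x_k+hv_k,\ f_k-\tfrac14hs^4\sin t_k)&\text{otherwise}.\end{cases}$$

In total, the steps of the second kind change positions and values by at most $D/10$.

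We verify (3) for all $j\ne k$. For $j<k$ in the same phase, (12) gives

$$\langle g_k,x_j-x_k\rangle\le0<f_j-f_k,\qquad\langle g_j,x_k-x_j\rangle\le2(f_k-f_j)<f_k-f_j.$$

If $k$ is in phase $m$ and $j$ is in phase $i\ne m$, then

$$f_j-f_k-\langle g_k,x_j-x_k\rangle\ge(m-i)D-\langle g_k,p_i-p_m\rangle-D/5.$$

The right-hand side is positive by (13) if $|i-m|=1$. Otherwise it is positive by Lemma 5 and $ND\le s^{15}$.

With $\varrho:=s^4/2$ we have $\langle g_k,x_k\rangle\ge\varrho$ and $-\varepsilon\varrho/2\le f_k\le0$. The strict inequalities (3) force the $x_k$ to be distinct. Lemma 1 now proves the theorem with $\kappa_0=32/s^4$. □

One may replace $|\cdot|$ in the proof of Lemma 1 by $\sqrt{1+(\cdot)^2}-1$. The objective is then piecewise smooth and differentiable at every iterate. Both directionally active gradients of [3] equal $g_k$, so they give the rule no further information.

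Theorem 3 has two consequences for the method of [3]. First, suppose that it satisfies $f(x_k)-f_*\le C_nk^{-1/2}(f(x_0)-f_*)$ on $\mathcal F_n(\kappa_0)$, with or without a deterministic reset rule. Then $C_n\ge e^{cn/2}/2$ for large $n$. Second, without resets and with $d_0=-g_0$, the run above has $\|d_N\|=(N+1)^{-1/2}$ by [3, Equation (20)]. The direction can thus be exponentially short in $n$ while the error is almost unchanged.

## 6 Summary and outlook

On sharp convex functions, with exact line searches and worst-case orthogonal subgradients, a deterministic iteration of the form (1) can have a dimension-free bound only if it admits negative momentum of order $\kappa$ times the gradient term. That order is also sufficient. With nonnegative momentum, no deterministic choice of coefficients or resets prevents exponentially long stagnation, however the subgradients are selected.

These are worst-case statements for a finite horizon. The objectives of Theorems 1 and 3 depend on the rule and on $N$, so they do not decide asymptotic convergence or the typical behavior conjectured in [3]. The constants in Theorem 3 are far from practical.

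We have not determined whether Theorem 1 extends to the subgradient selection of [3] when $K>0$. It is also open whether a randomized rule with $K=0$ has any dimension-free bound. By Theorem 2, such a bound for arbitrary orthogonal subgradients would be at least of order $\kappa^4$.
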